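# Minimax Rates of $k$-Means and $k$-Median Clustering for Heavy-tailed, Intrinsically Low-dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp learning rates for $k$-means are known for bounded data. For unbounded data, the existing guarantees do not identify how the error depends on the number of centers, and they do not benefit from low-dimensional structure. We determine the minimax excess risk of clustering with $k$ centers and $p$-th power cost, $1\le p\le2$, over distributions with a bounded $q$-th moment on a $d$-regular subset of $\mathbb R^D$. Put $a=\min\{1/2,\,1-p/q\}$ and $b=d(q-p)/(p(q+d))$. With $n$ samples, the rate is $k^{-p/d}(k/n)^{\min\{a,b\}}$ for $k\le n\le k^{1+1/b}$, and $k^{-p/d+(a/b-1)_+}(k/n)^a$ for larger $n$. The bounds match up to constants, except at no more than two values of $q$, where they match up to logarithms. The ambient dimension enters only through a linear prefactor. We also find the worst-case rate of empirical risk minimization. It adapts to the intrinsic dimension and is optimal when $1-p/q>p/d$, but it can lose a power of $k$ when $1-p/q<p/d$. An optimal rule reserves some centers for regions in which no data have been seen.

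## 1 Introduction

A clustering algorithm receives $n$ independent observations and returns $k$ centers. The risk of these centers is the expected $p$-th power of the distance from a new observation to the nearest one. The choices $p=2$ and $p=1$ give $k$-means and $k$-median. The basic statistical question is how far this risk exceeds that of the best $k$ centers.

For distributions on the unit ball of $\mathbb R^d$, with $d$ fixed and $n$ large, Bartlett, Linder and Lugosi (1998) placed the minimax excess risk of $k$-means between $\sqrt{k^{1-4/d}/n}$ and $\sqrt{k^{1-2/d}\log n/n}$. Dimension-free bounds were developed by Biau et al. (2008), Fefferman et al. (2016), Appert and Catoni (2021) and Cohen-Addad et al. (2025). Bucarelli et al. (2023) treated other powers of the distance. A recent preprint (*Optimal Rates for Learning $k$-Means*, arXiv:2612.45100) determines the minimax rate of $k$-means on the unit ball in every dimension.

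Less is known for unbounded data. Telgarsky and Dasgupta (2013) obtained rates approaching $n^{-1/2}$ as the number of finite moments grows, and Bachem et al. (2017) reached that rate under a fourth-moment condition. Brownlees et al. (2015) and Klochkov et al. (2021) analyzed robust procedures under two moments. The latter authors found the sharp dependence on $n$ and on the mass of the lightest optimal cluster, and left the dependence on the other parameters open. For data on a compact manifold, Canas et al. (2012) showed that the approximation error of $k$-means is governed by the intrinsic dimension, but their estimation term is not.

These results leave the question of Bartlett, Linder and Lugosi unanswered for moment classes: what is the minimax excess risk as a joint function of $n$ and $k$? The upper bounds above for unbounded data grow with $k$, although the optimal risk itself decreases like $k^{-p/d}$. They also do not tell us how many moments are needed to learn as fast as for bounded data, or whether empirical risk minimization (ERM) is optimal.

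### 1.1 Contributions

- We determine the minimax exponents for all $d>0$, $1\le p\le2$, $q>p$, $k\ge4$ and $n\ge1$ (Theorem 3). Outside at most two values of $q$, there is no logarithmic gap.
- We identify an exponent $b$ that couples the tails with the dimension. For $k$-means in the plane, for example, the rate $k^{-1}\sqrt{k/n}$ is attainable when $q>6$ and unattainable when $q<6$.
- We find the worst-case rate of ERM (Theorem 4). In particular, on an unknown compact manifold of dimension $d\ge3$, ordinary $k$-means has excess risk $O(k^{-2/d}\sqrt{k/n})$ (Corollary 5).
- We show that, below a critical moment order, no procedure can adapt to $q$ (Proposition 6).

### 1.2 Organization

Section 2 works through an example, and Section 3 states the problem. Section 4 introduces the relevant dimensions. Section 5 gives the results and the lemmas behind them, and Section 6 lists what remains open. Complete proofs are in the appendices.

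## 2 A Motivating Example

Consider $k$-means on the line, with a bounded fifth moment and $n=k^2$. The following informal calculation explains the rates proved later.

In the bulk of a distribution, one center can be worth about $k^{-3}$ in risk. The moment constraint also allows $k^{3/4}$ small clusters at distance $k^{1/4}$ from the origin, each of width $k^{-1/2}$ and mass $1/n$. A second center in such a cluster is worth about $k^{-3}$ as well. The learner must therefore decide which of these clusters to split, having seen only $O(1)$ points from each. Its mistakes cost $k^{3/4}k^{-3}=k^{-9/4}$, which exceeds $k^{-2}\sqrt{k/n}=k^{-5/2}$.

ERM does much worse. It can miss an atom of mass $1/n$ at distance $n^{1/5}$ and pay $n^{-3/5}=k^{-6/5}$. Fixing about $k^{3/4}$ centers in advance prevents this and attains $k^{-9/4}$.

## 3 Background

### 3.1 Notation

The norm on $\mathbb R^D$ is Euclidean, $B(x,r)$ is a closed ball, and $B_L=B(0,L)$. For a finite nonempty set $C$, called a codebook, let $\rho_C(x)=\min_{c\in C}\|x-c\|$. Voronoi cells are made disjoint by a fixed tie-breaking rule. We write $\nu f=\int f\,d\nu$, $u_+=u\vee0$ and $\log_+u=(\log u)_+$.

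The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p,q,d$ and the constant $A$ of Definition 1. They do not depend on $D,k,n$ or the distribution.

### 3.2 Center-based Clustering

Fix $1\le p\le2$ and $p<q<\infty$. Define
$$R_\nu(C)=\nu\rho_C^p,\qquad R_k^*(\nu)=\min_{|C|\le k}R_\nu(C),\qquad \mathcal E_\nu(C)=R_\nu(C)-R_k^*(\nu).$$
For a closed set $S\subseteq\mathbb R^D$, let $\mathcal P_q(S)$ consist of the probability measures $\mu$ on $S$ with $\mu\|x\|^q\le1$. The sample $\mathcal X=\{X_1,\dots,X_n\}$ is i.i.d. from $\mu$, and $\mu_n$ is its empirical measure. The minimax excess risk is
$$\mathfrak M(n,k)=\inf_{\hat C}\sup_{\mu\in\mathcal P_q(S)}\mathbb E\,\mathcal E_\mu(\hat C),$$
where $\hat C$ ranges over estimators with at most $k$ centers. Centers need not lie in $S$.

A *guard set* is a deterministic set $G$, with $|G|\le k/2$, that is either empty or contains the origin. Let $\hat C_G$ be any measurable minimizer of $R_{\mu_n}(C)$ subject to $G\subseteq C$ and $|C|\le k$. Centers outside $G$ are called *free*. Ordinary ERM is $\hat C_\emptyset$.

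## 4 Intrinsic Dimension under a Moment Constraint

**Definition 1.** Let $d>0$ and $A\ge1$. The set $S$ has *growth dimension at most $d$* if, whenever $L\ge1$ and $0<t\le L$, the set $S\cap B_L$ can be covered by at most $A(L/t)^d$ balls of radius $t$. It is *$d$-regular* if $0\in S$ and some measure $\mathsf m$ on $S$ satisfies
$$A^{-1}t^d\le\mathsf m(B(x,t))\le At^d\qquad(x\in S,\ t>0).$$

Regularity implies the growth condition, with a different $A$, by comparing the measures of disjoint balls. Subspaces and Lipschitz graphs over $\mathbb R^d$ through the origin are $d$-regular. Compact $d$-dimensional smooth submanifolds satisfy the growth condition. The number $d$ need not be an integer.

The upper bounds use a net whose spacing increases in the tails. It is a version of the construction behind the quantization lemma of Pierce (1970).

**Lemma 2.** Suppose $S$ has growth dimension at most $d$. There is a constant $1\le A_1\lesssim1$ such that, for all $L\ge1$ and $0<\delta\le L$, some set $Y=Y(\delta,L)\ni0$ satisfies
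$$|Y|\le A_1(L/\delta)^d,\qquad \rho_Y(x)^p\le\delta^p\big(1\vee\|x\|^q/L^q\big)\quad(x\in S).$$

Suppose each center has price $\gamma$. Covering the bulk at resolution $\delta$ then costs about $\gamma(L/\delta)^d$, while the tail contributes $\delta^pL^{-q}$. Balancing these gives a number of centers proportional to $\delta^{-s}$, where
$$s=\frac{d(q-p)}{q+d}<d.$$
This effective dimension governs the complexity of optimal codebooks. Covering the bulk at each resolution and charging the remainder to a moment is also used for empirical Wasserstein distances. See Fournier and Guillin (2015) and, for intrinsic dimension, Chakraborty et al. (2026), who extend Weed and Bach (2019).

Throughout, we use
$$\alpha=1-\frac pq,\qquad a=\alpha\wedge\frac12,\qquad b=\frac sp,\qquad \eta=\frac kn,\qquad \Delta=k^{-1-p/d},\qquad n_*=k^{1+1/b},$$
and the critical moment order
$$q_*=\min\Big\{\frac{3dp}{(2d-p)_+},\ \frac{dp}{(d-p)_+}\Big\}\in(p,\infty].$$
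Direct calculation gives three facts: $n_*^{-\alpha}=\Delta$; the difference $b-a$ has the sign of $q-q_*$; and $b-\alpha$ has the sign of $\alpha-p/d$.

## 5 Theoretical Analyses

### 5.1 Assumptions

The upper bounds use the first assumption below, and the lower bounds use the second.

**Assumption 1.** $S$ has growth dimension at most $d$.

**Assumption 2.** $S$ is $d$-regular.

We assume no density, no separation between clusters and no lower bound on their masses.

### 5.2 Main Result

Define
$$
\mathfrak r(n,k)=k^{-p/d}\times
\begin{cases}
1,&n\le k,\\
(k/n)^{a\wedge b},&k\le n\le n_*,\\
k^{(a/b-1)_+}(k/n)^a,&n\ge n_*.
\end{cases}
$$
Let $\Lambda=1$ if $q\notin\{2p,q_*\}$. Let $\Lambda=\log\log(16+n/k)$ if $q=2p\ne q_*$, and $\Lambda=\log^2(16+n/k)$ if $q=q_*$.

**Theorem 3 (Minimax rate).** Let $k\ge4$ and $n\ge1$. Under Assumption 1,
$$\mathfrak M(n,k)\lesssim D\Lambda\,\mathfrak r(n,k).$$
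Under Assumption 2,
$$\mathfrak M(n,k)\gtrsim\mathfrak r(n,k).$$

The estimator is explicit. If $A_1\eta^b>1/2$, a fixed net suffices. Otherwise we use $\hat C_G$, with $G=\emptyset$ when $n\ge n_*$, and with
$$G=Y(r_G,L_G),\qquad r_G=k^{-1/d}\eta^{-1/p},\qquad L_G=r_G(k\eta^b)^{1/d}\tag{1}$$
when $n<n_*$. In this range $L_G\ge1\vee r_G$ and $|G|\le A_1k\eta^b\le k/2$.

**Theorem 4 (Rate of ERM).** Let $n\ge k\ge4$, $q\notin\{2p,q_*\}$ and $\alpha\ne p/d$. Every version of ERM satisfies
$$\mathfrak r(n,k)+n^{-\alpha}\ \lesssim\ \sup_{\mu\in\mathcal P_q(S)}\mathbb E\,\mathcal E_\mu(\hat C_\emptyset)\ \lesssim\ D\,\mathfrak r(n,k)+n^{-\alpha}.$$
The upper bound holds under Assumption 1, and the lower bound under Assumption 2.

**How many moments are needed.** The rate $k^{-p/d}\sqrt{k/n}$ holds for all $n\ge k$ when $q>2p\vee q_*$, and fails when $q<2p\vee q_*$. The thresholds are as follows.

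| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| $k$-means | $\infty$ | $6$ | $9/2$ | $4$ |
| $k$-median | $3$ | $2$ | $2$ | $2$ |

**When ERM is optimal.** If $\alpha>p/d$, then $n^{-\alpha}\le k^{-p/d}\eta^\alpha\le\mathfrak r$. In the setting of Theorem 4, ERM is then rate-optimal without knowing $S$, $d$ or $q$. If $\alpha<p/d$, it loses a factor $k^{p/d-\alpha}$ when $n\asymp k$.

**Data on a compact manifold.** Bounded distributions have all moments, which gives the following consequence.

**Corollary 5.** Let $d>p$. Suppose $\mu$ is supported on a subset of $B_1$ that can be covered by $At^{-d}$ balls of radius $t$, for every $t\le1$. Then, for $n\ge k\ge4$,
$$\mathbb E\,\mathcal E_\mu(\hat C_\emptyset)\lesssim D\,k^{-p/d}\sqrt{k/n}.$$
For integer $d$, the dependence on $n$ and $k$ is minimax optimal on a $d$-dimensional disc.

The case $p=2$, $d=D$ belongs to the bounded theory cited in Section 1, and we claim no novelty for it.

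**Knowledge of the tails.** The guards in (1) depend on $q$. Some such dependence is unavoidable.

**Proposition 6.** Under Assumption 2, let $p<q_1<q_2<q_*$, with corresponding rates $\mathfrak r_1,\mathfrak r_2$. Suppose a family of estimators has expected excess risk $O(\mathfrak r_2(n,k))$ on $\mathcal P_{q_2}(S)$, uniformly in $n$ and $k$. Then there are $\epsilon>0$ and sample sizes $n=n(k)$ such that its worst-case expected excess risk on $\mathcal P_{q_1}(S)$ is at least $k^\epsilon\mathfrak r_1(n,k)$ for all large $k$.

### 5.3 Proof Sketch of the Main Result

The proof rests on one observation. The marginal value of a center controls both the tail of the empirical loss and the covering numbers of the codebook itself. The first controls the variances in a chaining argument, and the second controls the entropies. In this subsection, Assumption 1 holds and $n\ge k$.

#### 5.3.1 The Value of One Center

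Let $\operatorname{rem}_C(c)=R_\nu(C\setminus\{c\})-R_\nu(C)$, with value $\infty$ if $C=\{c\}$. The next lemma is a form of the micro–macro inequalities of Graf, Luschgy and Pagès (2008, 2012). Its proof uses exchanges of the kind familiar from local search (Arya et al., 2004).

**Lemma 7.** Let $k\ge2$ and $\nu\in\mathcal P_q(S)$, and let $G$ be a guard set. Suppose $\hat C$ minimizes $R_\nu$ subject to $G\subseteq\hat C$ and $|\hat C|\le k$. Put $g=\min_{c\in\hat C\setminus G}\operatorname{rem}_{\hat C}(c)$ if $|\hat C|=k$, and $g=0$ otherwise. Then $g\lesssim\Delta$, and every finite nonempty $Y$ satisfies
$$\nu(\rho_{\hat C}^p-\rho_Y^p)_+\le g|Y|.\tag{2}$$
In particular, $R_{k-1}^*(\nu)-R_k^*(\nu)\lesssim\Delta$.

#### 5.3.2 Structure of Empirical Minimizers

The value of a center may be much smaller than $\Delta$. We index its possible sizes by $\mathcal L=\{1,2,4,\dots\}\cap[1,\eta^{-1/q}]$. For $\ell\in\mathcal L$ and integers $i\ge0$, set
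$$\gamma=\Delta\ell^{p-q},\qquad \tau=\gamma^{-1/(q-p)},\qquad r=(n\gamma)^{1/p},\qquad K=\gamma^{-d/(d+p)},$$
$$\delta_i=2^{-i}\tau,\qquad M_i=2^{is},\qquad T_i=\gamma(M_i\wedge K).$$
Then $K\ge k$, $\tau^q=\ell^qn_*$ and $r\ge r_0:=k^{-1/d}\eta^{-1/q}$. Moreover, $\tau\le r$ if and only if $\tau^q\le n$.

**Lemma 8.** There is a constant $1\le c_*\lesssim1$ with the following property. If $\mu_n\|x\|^q\le1$, then there are $\ell\in\mathcal L$ and a codebook $C$ with $G\subseteq C\subseteq\hat C_G$ such that
$$R_{\mu_n}(C)\le R_{\mu_n}(\hat C_G)+k^{-p/d}\eta^\alpha$$
and:

1. $\rho_C(X_j)\le c_*r$ for every $j$;
2. $\mu_n[\rho_C^p\mathbf 1\{\rho_C>\delta_i\}]\le c_*T_i$ for every $i\ge0$;
3. $C\setminus G\subseteq B_{c_*\tau}$, and for every $i\ge0$ this set is covered by at most $c_*(M_i\wedge k)$ balls of radius $2\delta_i$.

We call a codebook $C\supseteq G$ *$\ell$-balanced* if it has properties 1–3.

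#### 5.3.3 Generalization Gap

Define
$$H_i=(M_i\wedge k)\big(1+\log_+(M_i/k)\big),\qquad \Phi(\ell)=\sum_{i\ge0:\ \delta_i\le r}\sqrt{\delta_i^pT_iH_i/n},$$
$$W=\mu\big[\rho_{\mathcal X\cup G}^p\mathbf 1\{\rho_{\mathcal X\cup G}>r_0\}\big],\qquad W'=\mathbf 1\{n\ge n_*,\ q<2p\}\,\big|(\mu-\mu_n)\|x\|^p\big|.$$

**Lemma 9.** Fix $\mu\in\mathcal P_q(S)$, $\ell\in\mathcal L$ and a guard set $G$ that is empty if $n\ge n_*$. There is a random variable $\xi\ge0$, with $\mathbb P(\xi>z)\le e^{-z}$ for $z\ge0$, such that the following holds. Whenever $\mu_n\|x\|^q\le1$, every $\ell$-balanced $C$ satisfies
$$(\mu-\mu_n)\rho_C^p\lesssim(D+\xi)\Phi(\ell)+W+W'.$$

**Lemma 10.** If $q\notin\{2p,q_*\}$, then $\sum_{\ell\in\mathcal L}\Phi(\ell)\lesssim\mathfrak r$. If $q=2p\ne q_*$, then $\max_\ell\Phi(\ell)\lesssim\mathfrak r$. If $q=q_*$, then $\max_\ell\Phi(\ell)\lesssim\mathfrak r\log(e/\eta)$.

#### 5.3.4 Unseen Mass

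The term $W$ is the only one that the guards improve.

**Lemma 11.** If $G=\emptyset$, then $\mathbb EW\lesssim k^{-p/d}\eta^\alpha+n^{-\alpha}$. If $n<n_*$ and $G$ is given by (1), then $\mathbb EW\lesssim k^{-p/d}(\eta^\alpha+\eta^b)$. When $\alpha=p/d$, these bounds are to be multiplied by $\log(ek)$ and $\log(e/\eta)$, respectively.

### 5.4 Minimax Lower Bounds

We move the two-point clusters of Bartlett, Linder and Lugosi (1998) into the tail, and occupy the remaining centers with atoms near the origin. This works as long as a center in the tail is worth no more than one in the bulk.

**Lemma 12.** Under Assumption 2, let $k\ge4$, $1\le M\le k$ and $L\ge1$ satisfy $L^{p-q}M^{-1-p/d}\le\Delta$. Then
$$\mathfrak M(n,k)\gtrsim L^{p-q}M^{-p/d}\Big(1\wedge\sqrt{ML^q/n}\Big).$$

Five choices of $(M,L)$, listed in Appendix E, give all the regimes of Theorem 3.

## 6 Conclusions

Under a moment constraint, the difficulty of clustering is set by three exponents. Ordinary sampling fluctuations give $1/2$, and unseen tail mass gives $1-p/q$. Competition for centers between the tail and the bulk gives $b$.

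Several points remain open. We have not determined the logarithmic factors at $q=2p$ and $q=q_*$, or the best dependence on $D$. The guarded estimator uses the set $S$ and the moment bound, and we do not address its computational cost. Finally, the variance bound (8) uses $p\le2$, so larger powers need a further argument.

# Appendices

## A Nets and Exchange Inequalities

### A.1 Proof of Lemma 2

Take the origin and a $\delta$-cover of $S\cap B_L$. For each $j\ge1$ with $t_j:=\delta2^{(j-1)q/p}\le2^jL$, add a $t_j$-cover of $S\cap B_{2^jL}$. Since $q>p$, the sizes of these covers sum to $O((L/\delta)^d)$.

Let $x\in S$ with $2^{j-1}L<\|x\|\le2^jL$. Then $\rho_Y(x)\le t_j$, using the origin if $t_j>2^jL$. Finally, $t_j^p\le\delta^p\|x\|^q/L^q$. ∎

### A.2 Proof of Lemma 7

For a codebook $C$, let $\pi_C(Y)$ consist of one nearest center to each point of $Y$. The triangle inequality gives $\rho_{\pi_C(Y)}\le2\rho_Y+\rho_C$, so
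$$\rho_{\pi_C(Y)}^p\le8\rho_Y^p+2\rho_C^p.\tag{3}$$
If $c\notin\pi_C(Y)$ has Voronoi cell $V_c$, reassigning this cell to $\pi_C(Y)$ gives
$$\operatorname{rem}_C(c)\le\nu\big[(8\rho_Y^p+2\rho_C^p)\mathbf 1_{V_c}\big].\tag{4}$$

Inserting a point $y$ into $\hat C$ lowers the risk by $\nu(\rho_{\hat C}^p-\|x-y\|^p)_+$. If $|\hat C|<k$, this gain is zero by optimality. Otherwise, delete a free center of removal cost $g$ and then insert $y$. The deletion can only increase the gain from $y$, so optimality forces that gain to be at most $g$. Summing over $y\in Y$ proves (2).

To bound $g$, we may assume $|\hat C|=k$. Suppose first that $m:=k/(12A_1)\ge1$, and take $Y=Y(m^{-1/d},1)$. Then $|Y|\le k/12$ and $\nu\rho_Y^p\le2m^{-p/d}$. Sum (4) over the free centers outside $\pi_{\hat C}(Y)$ and apply (2):
$$g(k/2-|Y|)\le10\,\nu\rho_Y^p+2g|Y|.$$
Thus $gk/4\le20m^{-p/d}$, as required.

If $m<1$, take $Y=\{0\}$. Some free center lies outside $\pi_{\hat C}(Y)$. Also $R_\nu(\hat C)\le1$, because $G\cup\{0\}$ is feasible. Hence (4) gives $g\le10\lesssim\Delta$.

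The last claim of the lemma is the case $G=\emptyset$. ∎

## B Proof of the Structure Lemma

We prove Lemma 8. Write $\nu=\mu_n$ and $\hat C=\hat C_G$. Let $g$ be as in Lemma 7, and put $\lambda=g\vee\Delta\eta^\alpha$. Since $\Delta\eta^\alpha\le\lambda\lesssim\Delta$, we can choose $\ell\in\mathcal L$ with $\gamma\asymp\lambda$.

**Pruning.** If $g=\lambda$, take $C=\hat C$. Otherwise, let $C$ minimize $R_\nu(C)+\lambda|C|$ over nonempty sets with $G\subseteq C\subseteq\hat C$. In the second case the risk increases by at most $k\lambda=k^{-p/d}\eta^\alpha$. We claim that in both cases
$$\operatorname{rem}_C(c)\ge\lambda\quad(c\in C\setminus G),\qquad \nu(\rho_C^p-10\rho_Y^p)_+\le3\lambda|Y|\quad\text{for all finite nonempty }Y.\tag{5}$$

In the first case this follows from Lemma 7. In the second, the removal bound follows from minimality. Minimality also shows that inserting any point of $\hat C$ gains at most $\lambda$. With $Z=\pi_{\hat C}(Y)$, inequality (3) gives
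$$\rho_C^p\le(\rho_C^p-\rho_Z^p)_++10\rho_Y^p+2(\rho_{\hat C}^p-\rho_Y^p)_+.$$
The first and last terms have integrals at most $\lambda|Y|$ and $2g|Y|$. This proves (5).

**Property 1.** Taking $Y=\{X_j\}$ in (5) gives $\rho_C(X_j)^p/n\le3\lambda$.

**Property 2.** Taking $Y=Y(K^{-1/d},1)$ in (5) gives
$$R_\nu(C)\lesssim\gamma K+K^{-p/d}=2\gamma K\lesssim1.\tag{6}$$
This handles $M_i>K$.

Suppose $M_i\le K$, and put $L_i=\delta_iM_i^{1/d}$. The definitions give
$$L_i=(K/M_i)^{1/s-1/d}\ge1,\qquad \delta_i^pL_i^{-q}=\gamma M_i.$$
Let $Y=Y(\delta_i/20,L_i)$, so that $|Y|\lesssim M_i$. Define
$$U=\{x\in S:\rho_C(x)>\delta_i\text{ or }\|x\|>L_i\},\qquad e_Y=(\rho_C^p-10\rho_Y^p)_+.$$
On $U\cap B_{L_i}$ we have $10\rho_Y^p\le\rho_C^p/2$, so $\rho_C^p+\rho_Y^p\le3e_Y$. On $S\setminus B_{L_i}$ we have $\rho_C^p+\rho_Y^p\le e_Y+\delta_i^pL_i^{-q}\|x\|^q$. By (5),
$$\nu[(\rho_C^p+\rho_Y^p)\mathbf 1_U]\lesssim\gamma M_i.\tag{7}$$
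Property 2 follows.

**Property 3.** A cover by $k$ balls always exists, so we may assume $M_i\le k\le K$ and keep the same $Y$ and $U$.

A center whose cell meets $S\setminus U$ is within $2\delta_i$ of $Y$. Among the other free centers, at most $|Y|$ lie in $\pi_C(Y)$. Each remaining one has removal cost at least $\lambda$, and by (4) and (7) these costs sum to $O(\gamma M_i)$. There are therefore $O(M_i)$ of them, which proves the covering bound.

It remains to bound the norms. Let $c_0\in C$ be nearest to the origin. By (6) and $\nu\|x\|^p\le1$, we have $\|c_0\|\lesssim1\le\tau$. Suppose a free center satisfies $\|c\|>3\|c_0\|$. Every $x\in V_c$ then has $\|x\|\ge(\|c\|-\|c_0\|)/2\ge\|c\|/3$. Reassigning this cell to $c_0$ gives
$$\tau^{p-q}=\gamma\lesssim\operatorname{rem}_C(c)\le\nu\big[(2\|x\|)^p\mathbf 1\{\|x\|\ge\|c\|/3\}\big]\lesssim\|c\|^{p-q}.$$
Hence $\|c\|\lesssim\tau$. ∎

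## C Generalization Error

### C.1 Proof of Lemma 9

We use chaining with a quadratic offset, as in Liang et al. (2015).

**Step 1: discretizing the codebook.** For each $i$, fix a maximal $\delta_i$-separated subset of $\mathbb R^D$. Given $C$ with property 3, put $F=C\setminus G$. Take the cover in that property, discard the balls that miss $F$, and move each ball's center to a nearest point of the fixed set. We obtain a set $F_i$ within Hausdorff distance $3\delta_i$ of $F$, with
$$|F_i|\le N_i:=\lceil c_*(M_i\wedge k)\rceil.$$
If $F$ is empty, so is $F_i$.

Each point of $F_i$ lies within $9\delta_i$ of $F_{i-1}$. By Fact 2, given $F_{i-1}$ there are at most $19^DN_i$ candidate points, and hence at most $(e19^D)^{N_i}$ choices of $F_i$. Also $F_0\subseteq B_{(c_*+3)\tau}$. The logarithm of the number of possible sequences $(F_0,\dots,F_i)$ is therefore
$$\lesssim D\sum_{j\le i}N_j\lesssim DH_i.$$

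**Step 2: the chain.** Let $i_0=\min\{i\ge0:\delta_i\le r\}$. Set $\bar r=2c_*r$ if $\tau>r$, and $\bar r=\infty$ otherwise. Put $\psi(t)=(t\wedge\bar r)^p$. For $i\ge i_0$, define
$$\tilde\rho_i=(\rho_{G\cup F_i}-4\delta_i)_+,\qquad \varphi_i=\psi(\tilde\rho_i).$$
Then $(\rho_C-7\delta_i)_+\le\tilde\rho_i\le(\rho_C-\delta_i)_+$. The chain starts in one of two ways.

- If $\tau>r$, set $\varphi_{i_0-1}=0$. Here $\bar r\asymp\delta_{i_0}$.
- If $\tau\le r$, then $i_0=0$, $n\ge n_*$ and $G=\emptyset$. Set $\tilde\rho_{-1}=(\|x\|-(c_*+1)\tau)_+$ and $\varphi_{-1}=\tilde\rho_{-1}^p$. Property 3 gives $(\rho_C-(2c_*+1)\tau)_+\le\tilde\rho_{-1}\le(\rho_C-\tau)_+$.

In both cases, the increments $u_i=\varphi_i-\varphi_{i-1}$ satisfy
$$|u_i|\lesssim\delta_i(\rho_C\wedge\bar r)^{p-1}\mathbf 1\{\rho_C>\delta_i\}\qquad(i\ge i_0).$$
Where $\rho_C>\delta_i$, we have $\delta_i\le\rho_C\wedge\bar r$ and $\tilde\rho_{i+4}\ge\rho_C/2$. Since $p\le2$,
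$$u_i^2\lesssim\delta_i^p\,\psi(\rho_C)\mathbf 1\{\rho_C>\delta_i\}\lesssim\delta_i^p\varphi_{i+4}.\tag{8}$$

Let $\Gamma=\sup_{j\ge i_0}((\mu-\mu_n)\varphi_j)_+$. This is finite because $\mu\rho_C^p<\infty$. If $C$ is balanced, property 2 gives $\mu_n\varphi_{i+4}\lesssim T_i$. Hence
$$(\mu+\mu_n)u_i^2\lesssim\delta_i^p(T_i+\Gamma).\tag{9}$$

**Step 3: a simultaneous deviation bound.** We use the inequality $e^{z-z^2/2}\le1+z+z^2/2$, as in Bercu and Touati (2008). It follows from $\log(1+z)\ge z-z^2/2$ for $z\ge0$, and from $e^z\le1+z+z^2/2$ for $z\le0$. Applying it with $z=-\theta u(X_j)$ shows that, for fixed $u\in L_2(\mu)$ and $\theta>0$, the variable
$$Z(u,\theta)=n\theta(\mu-\mu_n)u-\tfrac12n\theta^2(\mu+\mu_n)u^2$$
satisfies $\mathbb Ee^{Z(u,\theta)}\le1$.

Put $w_i=\sqrt{\delta_i^pH_i/(nT_i)}$, so that $\Phi(\ell)=\sum_{i\ge i_0}w_iT_i$. With $m_i=M_i/k$ and $\zeta=\eta\ell^q\in[\eta,1]$, the definitions give
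$$y_i:=(\delta_i/r)^p=\zeta m_i^{-1/b}.\tag{10}$$
For $i\ge i_0$, the numbers $y_i$ are at most one and decrease geometrically. Moreover,
$$w_i^2\le y_i(1+\log_+m_i)\le y_i\big(1+b\log(1/y_i)\big).$$
Thus $\sum_{i\ge i_0}w_i\lesssim1$.

Set $\theta_i=\epsilon_0w_i\delta_i^{-p}$, where $\epsilon_0$ is a small constant. Let $\mathcal U_i$ be the deterministic finite set of all increments $u_i$ arising from codebooks with property 3. When $\tau\le r$, also put
$$v=\varphi_{-1}-\mathbf 1\{q<2p\}\|x\|^p,\qquad \theta'=(n\tau^{2p-q})^{-1/2}.$$
Define $\xi$ as the positive part of the supremum of the variables
$$Z(u,\theta_i)-\log|\mathcal U_i|-i-2\qquad(i\ge i_0,\ u\in\mathcal U_i),$$
together with $Z(v,\theta')-1$ when $\tau\le r$. A union bound gives $\mathbb P(\xi>z)\le e^{-z}$.

By Step 1, $\log|\mathcal U_i|+i+2\lesssim DH_i$. Combining this with (9) yields
$$(\mu-\mu_n)u_i\lesssim\epsilon_0w_i(T_i+\Gamma)+\epsilon_0^{-1}(D+\xi)w_iT_i,$$
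with a constant independent of $\epsilon_0$. Sum over $i_0\le i\le j$ and take the supremum over $j$. If $\epsilon_0$ is small enough, the coefficient of $\Gamma$ on the right is at most $1/2$. Therefore
$$\Gamma\lesssim(D+\xi)\Phi(\ell)+\big((\mu-\mu_n)\varphi_{i_0-1}\big)_+.\tag{11}$$

**Step 4: the two ends.** By dominated convergence,
$$(\mu-\mu_n)\rho_C^p\le\Gamma+\mu[\rho_C^p\mathbf 1\{\rho_C>\bar r\}].\tag{12}$$

Suppose $\tau>r$. Then the last term of (11) is zero. Property 1 gives $\rho_C\le\rho_{\mathcal X\cup G}+c_*r$. So $\rho_C>\bar r$ implies $\rho_{\mathcal X\cup G}>\rho_C/2>r_0$, and the last term of (12) is at most $4W$.

Suppose $\tau\le r$. Then the last term of (12) is zero, and we claim that $v^2\lesssim\tau^{2p-q}\|x\|^q$. For $q\ge2p$, this follows from $|v|\le\|x\|^p\mathbf 1\{\|x\|>\tau\}$. For $q<2p$, it follows from $|v|\lesssim\|x\|^{p-1}(\|x\|\wedge\tau)$ and $0<2p-q<2$. The definition of $\xi$ now gives
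$$(\mu-\mu_n)v\lesssim(1+\xi)\sqrt{\tau^{2p-q}/n}=(1+\xi)w_0T_0.$$
Hence the last term of (11) is $\lesssim(1+\xi)\Phi(\ell)+W'$. ∎

### C.2 Proof of Lemma 10

We have $\gamma k=k^{-p/d}(\eta/\zeta)^\alpha$. By (10),
$$\Phi(\ell)=k^{-p/d}\eta^\alpha\zeta^{1/2-\alpha}\Bigg[\sum_{\substack{i\ge i_0\\ m_i\le1}}m_i^{1-\frac1{2b}}+\sum_{\substack{i\ge i_0\\ m_i>1}}m_i^{-\frac1{2b}}\sqrt{\big(m_i\wedge\tfrac Kk\big)(1+\log m_i)}\Bigg].$$

If $b<1$, the second sum is $O(1)$. If $b\ge1$, it is $\lesssim(K/k)^{(1-1/b)/2}\log^{3/2}(eK/k)$. Since $K/k=\ell^{d(q-p)/(d+p)}$, its contribution to $\Phi(\ell)$ is then
$$\lesssim k^{-p/d}\sqrt\eta\;\ell^{-p(q-p)/(d+p)}\log^{3/2}(e\ell).$$
These contributions sum over $\ell$ to $O(k^{-p/d}\sqrt\eta)=O(\mathfrak r)$.

In the first sum, $m_i\ge(\zeta\vee\zeta_*)^b$, where $\zeta_*=k^{-1/b}$. The part of $\Phi(\ell)$ not yet accounted for is therefore $\lesssim k^{-p/d}\eta^\alpha f(\zeta)$, with
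$$f(\zeta)=\zeta^{1/2-\alpha}\times\begin{cases}1,&b>1/2,\\ \log(e/\zeta),&b=1/2,\\ (\zeta\vee\zeta_*)^{b-1/2},&b<1/2.\end{cases}$$
As $\ell$ varies, $\zeta$ runs through a geometric progression in $[\eta,1]$. There are four cases.

- **$b>a$.** If $\alpha<1/2$, then $f$ is bounded by a constant times a positive power of $\zeta$, so $\sum f\lesssim1$. If $\alpha>1/2$, then $\sum f\lesssim\eta^{1/2-\alpha}$. If $\alpha=1/2$, then $f=1$.
- **$b=a$.** Here $\eta^\alpha\max f\lesssim\eta^a\log(e/\eta)$.
- **$b<a$ and $n\le n_*$.** Here $\eta\ge\zeta_*$ and $f(\zeta)=\zeta^{b-\alpha}$, so $\eta^\alpha\sum f\lesssim\eta^b$.
- **$b<a$ and $n\ge n_*$.** The function $f$ is a decreasing power on $[\zeta_*,1]$, and equals $\zeta_*^{b-1/2}\zeta^{1/2-\alpha}$ below $\zeta_*$. Its maximum on $[\eta,1]$ is at $\zeta_*$ if $\alpha\le1/2$, and at $\eta$ otherwise. In both cases $\eta^\alpha\max f=k^{a/b-1}\eta^a$. Unless $\alpha=1/2$, we also have $\sum f\lesssim\max f$.

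These bounds give all three claims. ∎

### C.3 Proof of Lemma 11

For $r_0\le t\le n^{1/q}$, put $L=(nt^d)^{1/(d+q)}$, so that $L\ge1\vee t$. Partition $S\cap B_L$ into $O((L/t)^d)$ sets of diameter at most $t$. A set of mass $m$ contributes at most $m(1-m)^n\le1/n$ to $\mathbb E\mu(\rho_{\mathcal X}>t)$. Hence
$$t^p\,\mathbb E\mu(\rho_{\mathcal X}>t)\lesssim t^p\Big(\frac{(L/t)^d}{n}+L^{-q}\Big)=2\omega(t),\qquad \omega(t):=t^p(nt^d)^{-q/(d+q)}.$$
The function $\omega$ is a power of $t$, and is constant exactly when $\alpha=p/d$. Substitution gives
$$\omega(r_0)=k^{-p/d}\eta^\alpha,\qquad \omega(r_G)=k^{-p/d}\eta^b,\qquad \omega(n^{1/q})=n^{-\alpha}.$$

For any $t_1\in[r_0,n^{1/q}]$, a dyadic decomposition yields
$$\mathbb EW\lesssim\sum_{j\ge0:\ 2^jr_0\le t_1}\omega(2^jr_0)+\mathbb E\mu\big[\rho_{\mathcal X\cup G}^p\mathbf 1\{\rho_{\mathcal X\cup G}>t_1\}\big].$$
If $G=\emptyset$, take $t_1=n^{1/q}$. Since $\rho_{\mathcal X}(x)\le\|x\|+\|X_1\|$, the last term is at most $2^qt_1^{p-q}=2^qn^{-\alpha}$.

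If $G$ is given by (1), take $t_1=r_G$, which is admissible because $k\le n<n_*$. By Lemma 2, the last term is at most $r_G^pL_G^{-q}=\omega(r_G)$.

Summing the geometric series proves both bounds. When $\omega$ is constant, the number of terms gives the stated logarithms. ∎

## D Proofs of the Upper Bounds

**A bound for $\hat C_G$.** Let $n\ge k$, and let $G$ be a guard set that is empty if $n\ge n_*$. Let $\hat\sigma$ be the least $\sigma\in\{1,2,4,\dots\}$ with $\mu_n\|x\|^q\le\sigma^q$. Markov's inequality gives $\mathbb P(\hat\sigma=\sigma)\le(2/\sigma)^q$.

For fixed $\sigma\ge1$, the set $S/\sigma$ satisfies Assumption 1 with the same constants, and the law of $X/\sigma$ lies in $\mathcal P_q(S/\sigma)$. Let $\xi_{\sigma,\ell}$ be the variable of Lemma 9 for this law and the guard set $G/\sigma$. Put
$$Q_\sigma=\max_{\ell\in\mathcal L}(D+\xi_{\sigma,\ell})\Phi(\ell).$$

On the event $\{\hat\sigma=\sigma\}$, apply Lemmas 8 and 9 to the rescaled sample and scale back. The threshold in $W$ becomes $\sigma r_0\ge r_0$, which only decreases that term. The pruned codebook is a subset of $\hat C_G$, so its population risk is at least that of $\hat C_G$. We obtain
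$$R_\mu(\hat C_G)-R_{\mu_n}(\hat C_G)\lesssim\hat\sigma^p\big(k^{-p/d}\eta^\alpha+Q_{\hat\sigma}\big)+W+W'.\tag{13}$$

Fix $u\in(1,q/p)$, with conjugate exponent $u'$. The exponential tails of the $\xi_{\sigma,\ell}$ and Lemma 10 give
$$\|Q_\sigma\|_{L_{u'}}\lesssim D\min\Big\{\sum_\ell\Phi(\ell),\ \log(e|\mathcal L|)\max_\ell\Phi(\ell)\Big\}\lesssim D\Lambda\mathfrak r,$$
because $|\mathcal L|\lesssim\log(e/\eta)$. By Hölder's inequality,
$$\mathbb E[\hat\sigma^pQ_{\hat\sigma}]\lesssim D\Lambda\mathfrak r\sum_\sigma\sigma^{p-q/u}\lesssim D\Lambda\mathfrak r.$$
Also $\mathbb E\hat\sigma^p\lesssim1$ and $k^{-p/d}\eta^\alpha\le\mathfrak r$.

To bound $W'$, suppose $q<2p$ and split $\|x\|^p$ at $\|x\|=n^{1/q}$. The outer part has mean at most $n^{-\alpha}$. The empirical mean of the inner part has standard deviation at most $n^{-\alpha}$. Moreover,
$$n^{-\alpha}=\Delta(n_*/n)^\alpha\le\Delta(n_*/n)^a\le\mathfrak r\qquad(n\ge n_*).\tag{14}$$
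Thus $\mathbb EW'\lesssim\mathfrak r$.

Finally, compare $\hat C_G$ with the union of $G$ and a population-optimal codebook of size $k-|G|$. By Lemma 7,
$$\mathbb ER_{\mu_n}(\hat C_G)\le R^*_{k-|G|}(\mu)\le R_k^*(\mu)+O(|G|\Delta).$$
Together with (13), this proves
$$\mathbb E\,\mathcal E_\mu(\hat C_G)\lesssim D\Lambda\mathfrak r+|G|\Delta+\mathbb EW.\tag{15}$$

**Theorem 3.** If $A_1\eta^b>1/2$, then $n\lesssim k$ and $\mathfrak r\gtrsim k^{-p/d}$. Output $Y((k/A_1)^{-1/d},1)$ if $k\ge A_1$, and $\{0\}$ otherwise. This codebook has risk $O(k^{-p/d})$.

In the remaining cases $n>k$, and we use (15). If $n<n_*$, then $|G|\Delta\lesssim k^{-p/d}\eta^b\le\mathfrak r$. If $n\ge n_*$, then $G=\emptyset$. In both cases, Lemma 11 and (14) give $\mathbb EW\lesssim\mathfrak r$, provided $\alpha\ne p/d$.

If $\alpha=p/d$, then $b=\alpha$, and Lemma 11 gives $\mathbb EW\lesssim k^{-p/d}\eta^\alpha\log(e/\eta)$. Here we used $\log(ek)\lesssim\log(e/\eta)$ for $n\ge n_*$. When $\alpha>1/2$, this is $O(k^{-p/d}\sqrt\eta)$. When $\alpha\le1/2$, we have $q=q_*$, and $\Lambda$ absorbs the logarithm. ∎

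**Theorem 4.** Combine (15) for $G=\emptyset$ with Lemma 11. ∎

**Corollary 5.** The support satisfies Assumption 1. Apply Theorem 4 with a fixed $q>\max\{2p,dp/(d-p)\}$. Then $a=1/2<b$ and $n^{-\alpha}\le\mathfrak r$. For sharpness, use the construction below with a $d$-dimensional subspace and $(M,L)=(k,1)$. Its distributions are supported in a ball of constant radius, which can be rescaled to $B_1$. ∎

## E Proofs of the Lower Bounds

Regularity has two elementary consequences, valid for $x\in S$ and $t>0$.

First, for every $N\ge1$, the set $S\cap B(x,t)$ contains $N$ points with separation $\gtrsim tN^{-1/d}$. Indeed, a maximal $h$-separated subset is an $h$-cover, so it has at least $A^{-2}(t/h)^d$ points.

Second, some $y\in S$ satisfies $t\lesssim\|x-y\|\le t$. Indeed, for a small constant $c$, the ball $B(x,ct)$ has strictly smaller measure than $B(x,t)$.

### E.1 Proof of Lemma 12

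Put $J=1\vee\lfloor M/4\rfloor$, so that $J\asymp M$ and $3J<k$. Let $\lambda=\epsilon_1L^{p-q}M^{-1-p/d}$, where $\epsilon_1$ is a small constant.

**The support.** Choose $k-3J$ *bulk points* in $S\cap B_{1/2}$ with separation at least $2h$, where $h\asymp k^{-1/d}$ and $h\le1/2$. Give each point its open $h$-ball as a neighborhood.

Choose $z\in S$ with $3L<\|z\|\lesssim L$. In $S\cap B(z,L)$, choose $2J$ points $y_j$ with separation at least $10t$, where $t\asymp LM^{-1/d}$ and $t\le L/10$. For each $j$, choose $y_j'\in S$ with $t\lesssim t_j:=\|y_j-y_j'\|\le t$. The neighborhood of the *pair* $\{y_j,y_j'\}$ is the open ball of radius $5t$ around $y_j$. All these neighborhoods are disjoint.

**The distributions.** Define $\beta_j$ by $2\beta_j(t_j/2)^p=\lambda$. Then $\beta_j\asymp\epsilon_1L^{-q}/M$. For $\theta\in\{-1,1\}^J$ and $0<\epsilon\le1/2$, define $\mu_\theta$ as follows.

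- Each point of pair $j\le J$ has mass $\beta_j(1+\epsilon\theta_j)$.
- Each point of pair $J+j$ has mass $\beta_{J+j}(1-\epsilon\theta_j)$.
- Each bulk point except the first has mass $1/(4k)$. The first receives the remaining mass.

For small $\epsilon_1$, the first bulk point has mass at least $1/2$, and $\mu_\theta\in\mathcal P_q(S)$. By the hypothesis of the lemma, we can also ensure that $\lambda\le h^p/(4k)$.

**Reduction to testing.** Place one center at each bulk point, two at each pair with factor $1+\epsilon$, and one at the midpoint of each other pair. This uses $k$ centers, so
$$R_k^*(\mu_\theta)\le J(1-\epsilon)\lambda.$$

Now let $|C|\le k$. Charge each neighborhood the risk of its atoms, plus $\lambda$ for each center that it contains. The total charge is at most $R_{\mu_\theta}(C)+k\lambda$.

Each bulk neighborhood is charged at least $\lambda$. A pair with factor $1\pm\epsilon$ is charged at least $4\lambda$ if its neighborhood contains no center. It is charged at least $(2\pm\epsilon)\lambda$ if there is exactly one center, and at least $2\lambda$ if there are more. These bounds use convexity of the $p$-th power, and the fact that centers outside the neighborhood are at distance at least $4t$ from both atoms.

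Set $\hat\theta_j=-1$ if the neighborhood of pair $j$ contains exactly one center, and $\hat\theta_j=1$ otherwise. Pairs $j$ and $J+j$ are together charged at least $(4-\epsilon)\lambda+\epsilon\lambda\mathbf 1\{\hat\theta_j\ne\theta_j\}$. Summing the charges gives
$$\mathcal E_{\mu_\theta}(C)\ge\epsilon\lambda\sum_{j\le J}\mathbf 1\{\hat\theta_j\ne\theta_j\}.$$

Changing one coordinate of $\theta$ affects four tail atoms and the first bulk point. The squared Hellinger distance between the two laws is $O(\epsilon^2L^{-q}/M)$. Take $\epsilon$ to be a small constant times $1\wedge\sqrt{ML^q/n}$. The two $n$-fold products are then within total variation distance $1/2$. Fact 3 gives $\mathfrak M\ge\epsilon\lambda J/4$. ∎

### E.2 The Lower Bound in Theorem 3

Each of the following choices satisfies the hypothesis of Lemma 12.

| Range | $M$ | $L$ | Resulting lower bound |
|---|---|---|---|
| all $n$ | $k$ | $1$ | $k^{-p/d}(1\wedge\sqrt\eta)$ |
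| $n\ge k$ | $k$ | $\eta^{-1/q}$ | $k^{-p/d}\eta^\alpha$ |
| $k\le n\le n_*$ | $k\eta^b$ | $(n/M)^{1/q}$ | $k^{-p/d}\eta^b$ |
| $n\ge n_*$ | $1$ | $n_*^{1/q}$ | $k^{-p/d}k^{1/(2b)-1}\sqrt\eta$ |
| $n\ge n_*$ | $1$ | $n^{1/q}$ | $k^{-p/d}k^{\alpha/b-1}\eta^\alpha$ |

In every range, the largest applicable entry is at least $\mathfrak r(n,k)$. ∎

### E.3 The Lower Bound in Theorem 4

We use a rare distant atom, as in examples of Bachem et al. (2017) and Klochkov et al. (2021). Choose $z\in S$ with $2n^{1/q}<\|z\|\lesssim n^{1/q}$. For a law $\mu_0$ on $S\cap B_{1/2}$, put
$$\mu=(1-w)\mu_0+w\,\mathrm{Dirac}(z),\qquad w=\|z\|^{-q}/2.\tag{16}$$
Then $\mu\in\mathcal P_q(S)$, and the sample misses $z$ with probability at least $1/2$. Every codebook contained in $B_1$ incurs risk $\gtrsim n^{-\alpha}$ at $z$.

Let $\mu_0$ be the normalized restriction of $\mathsf m$ to $B_{1/2}$. It has no atoms. When $z$ is missed, the sample almost surely consists of $n\ge k$ distinct points of $B_{1/2}$.

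Every ERM then lies in $B_{1/2}$. An outside center that serves a sample point could be improved by projecting it onto the ball. An outside center that serves none could be moved to a sample point that is not yet a center.

On the other hand, Lemma 7 gives
$$R_k^*(\mu)\le(1-w)R^*_{k-1}(\mu_0)\le(1-w)R_k^*(\mu_0)+O(\Delta).$$
So with probability at least $1/2$, ERM has excess risk at least $cn^{-\alpha}-O(\Delta)$, for a constant $c>0$. This gives the term $n^{-\alpha}$ unless $n^{-\alpha}\lesssim\Delta$. In that case $n\gtrsim n_*$ and $n^{-\alpha}\lesssim\mathfrak r$. Theorem 3 supplies the term $\mathfrak r$. ∎

### E.4 Proof of Proposition 6

Subscripts $1$ and $2$ refer to $q_1$ and $q_2$. We have $b_1<b_2<a_2$, $b_1<a_1$ and $\alpha_1<p/d$.

Let $\mu_0$ be uniform on $k$ points of $S\cap B_{1/2}$ with separation $\gtrsim k^{-1/d}$. Its optimal risk is zero. Any codebook with a center outside $B_1$ leaves one of the $k$ disjoint neighborhoods of these points empty, and so has risk $\gtrsim\Delta$.

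Take $n=\lceil\kappa k^{1+1/b_2}\rceil$, so that $\mathfrak r_2\le\kappa^{-a_2}\Delta$. If the constant $\kappa$ is large enough, Markov's inequality shows that under $\mu_0$ the estimator lies in $B_1$ with probability at least $1/2$.

Now use (16) with $q=q_1$. The estimator has expected risk $\gtrsim n^{-\alpha_1}$. The law has $k+1$ atoms, so Lemma 7 gives $R_k^*(\mu)\lesssim\Delta$.

For large $k$ we have $n\le k^{1+1/b_1}$. With $M=k\eta^{b_1}$, which is of order $k^{1-b_1/b_2}$,
$$\mathfrak r_1=M\Delta=M^{\alpha_1-p/d}n^{-\alpha_1}.$$
Thus $n^{-\alpha_1}$ exceeds both $\mathfrak r_1$ and $\Delta$ by a positive power of $k$. ∎

## F Supporting Results from the Literature

**Fact 1** (Graf and Luschgy, 2000, Theorem 4.12). A probability measure on $\mathbb R^D$ with finite $p$-th moment has an optimal codebook of at most $k$ points. For the guarded empirical problem, existence follows by restricting the free centers to the convex hull of the sample.

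**Fact 2** (volume comparison). A ball of radius $t$ in $\mathbb R^D$ contains at most $(1+2t/\delta)^D$ points with pairwise distances at least $\delta$.

**Fact 3** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12). Let $(P_\theta)_{\theta\in\{-1,1\}^J}$ satisfy $\operatorname{TV}(P_\theta,P_{\theta'})\le1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then every estimator has worst-case expected Hamming error at least $J/4$.
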